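# Optimal Deep ReLU Neural Network Surrogates for Bayesian Inversion at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of approximating posterior expectations uniformly in the data, for arbitrary priors, arbitrary measurable forward maps, and $K$ observations with Gaussian noise of standard deviation $\sigma$. Upper and lower bounds agree up to constants depending only on $K$. Let $\varepsilon$ be the accuracy and $L=\log(1/\varepsilon)$. Linear methods, such as polynomial collocation, need $(L/\sigma^2)^K$ posterior computations. For $L\le\sigma^{-2}$ we give a deterministic algorithm that needs only the *square root* of this number, and we prove that it is optimal. It chooses its synthetic data adaptively, using estimates of the evidence which need only be correct within a constant factor. Neither ingredient can be omitted: for fixed $\varepsilon$, omitting one raises the optimal cost from $\sigma^{-K}$ to $(\sigma^2\log(1/\sigma))^{-K}$. For $L\le\sigma^{-c}$, the algorithm returns a ReLU network of the optimal size $\sigma^{-K/2}L^{(K+2)/4}$. We also find the optimal size for weights of limited precision.

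**Keywords** Deep ReLU neural networks, Bayesian inverse problems, small noise, optimal recovery, Macbeath regions.

**Mathematics Subject Classification (2020)** 41A20 · 41A46 · 52A27 · 62F15 · 68T07

## 1 Introduction

When an inverse problem has to be solved for many data sets, one would like to compute the map from data to posterior expectation once and store it as a deep neural network (DNN). This is known as amortized inference, see e.g. [22]. Its cost is measured by the number of posterior computations and by the size of the network. Both grow as the observations become more accurate. We determine how fast they must grow.

Let $\pi_0$ be a prior probability measure, $\mathcal G$ a measurable forward map with values in $\mathbb R^K$, and $\phi$ a measurable quantity of interest (QoI). The data are $\mathcal G(u)$ plus independent $N(0,\sigma^2I)$ noise, with $0<\sigma\le1$. The *evidence* and the *data-to-QoI map* are
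$$
Z(\delta)=\int e^{-|\delta-\mathcal G|^2/(2\sigma^2)}\,d\pi_0,\qquad 
f(\delta)=\frac1{Z(\delta)}\int\phi\, e^{-|\delta-\mathcal G|^2/(2\sigma^2)}\,d\pi_0 .
$$
We approximate $f$ uniformly on $U=[-1,1]^K$. The problem $(\pi_0,\mathcal G,\phi)$ is called *admissible* if
$$
|\phi|\le1,\qquad \pi_0(\mathcal G\in U)\ge\tfrac12. \tag{1.1}
$$
This only fixes units. Every problem with nondegenerate Gaussian noise, a bounded QoI and a bounded range of data takes this form after whitening and scaling.

### 1.1 Previous Work

Herrmann, Schwab and Zech [11] observed that $f$ is a quotient of entire functions, however rough $\mathcal G$ is. They deduced exponential rates for polynomial, rational and ReLU approximation. Herrmann, Opschoor and Schwab [10] made the ReLU approximation constructive, by collocating $f$ in a Clenshaw–Curtis grid and emulating the Chebyšev basis. For fixed $\sigma$ they need $O(\log^K(1/\varepsilon))$ values of $f$ and $O(\log^{K+1}(1/\varepsilon))$ weights. They point out that their error bounds depend exponentially on the noise level [10, Section 5].

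Later bounds for analytic functions, such as [13], concern a fixed domain of holomorphy, whereas that of $f$ shrinks with $\sigma$. For a fixed domain, [10] also notes the absence of a *theory-to-practice gap* in the sense of [9], that is, of a gap between what DNNs can express and what can be recovered from samples.

For $K=1$, Ma, Wu and Yang [15] found how many components are needed to approximate a Gaussian mixture in total variation and related divergences. Their answer is the number $n$ in (1.2) below. Such divergences do not control $f$ where the evidence is tiny, as it is for outlying data.

Our covering of the data space is a version, for convex functions given by inexact values, of the economic cap covering [4] and of the hierarchies of Macbeath regions in [1,3]. The use of the Mahler volume in such counts goes back to [2], and the exponent $K/2$ is that of Bronshtein's entropy bound [6]. Our rational approximant combines linearized least squares [8] with a Christoffel function, in the spirit of [16]. The network uses bit extraction [5,23] and medians of shifted copies [14].

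### 1.2 Contributions

Put $\beta=\sigma^{-2}$, $L=\log(1/\varepsilon)$ and
$$
n=\frac{L}{\log(1+\sqrt{L/\beta})},\qquad m=\frac{\beta+L}{1+|\log(\beta/L)|},\qquad H=n^KL. \tag{1.2}
$$
For $L\lesssim\beta$ we have $n\asymp\sqrt{\beta L}$, and for $L\ge\beta$ we have $n\asymp m$. We prove that the worst-case costs over all admissible problems have exactly the following orders.

| Cost | Order | For fixed $\varepsilon$, as $\sigma\to0$ |
|---|---|---|
| Samples of $f$, linear methods | $(\beta L)^K$ | $\sigma^{-2K}$ |
| Adaptive samples of $f$, or nonadaptive samples of $(f,Z)$ | $m^K$ | $(\sigma^2\log(1/\sigma))^{-K}$ |
| Adaptive samples of $(f,Z)$ | $n^K$ | $\sigma^{-K}$ |
| DNN size, $b$-bit weights, $b\ge2\log_2H$ | $\sqrt H+H/b$ | $\sigma^{-K/2}+\sigma^{-K}/b$ |
| DNN size, real weights | $\sqrt H$ | $\sigma^{-K/2}$ |

The first three rows hold for all $\sigma\le1$ and $\varepsilon\le\varepsilon_0(K)$ (Theorem 6.1). The last two hold if also $L\le\sigma^{-c}$, with $c=c(K)>0$ (Theorems 4.4 and 5.2). A single algorithm attains the last three rows, and it tolerates inexact evaluations.

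Collocation as in [10] falls under the first row. Its output layer alone has one weight per sample. For fixed $\varepsilon$, we replace this number by its square root for the samples and by its fourth root for the weights. The second row shows that a theory-to-practice gap opens as $\sigma\to0$, although every $f$ is analytic. The third row shows that the evidence closes it. Even for fixed $\sigma$ there is a gain: $N$ values of $f$ in the grid of [10] yield the error $\exp(-cN^{1/K}\log N)$, whereas linear methods cannot improve on $\exp(-CN^{1/K})$.

The proofs rest on convexity. The map $f$ can change by order one over a distance $\sigma^2$. But $\sigma^2\log Z(\delta)+|\delta|^2/2$ is convex, and where it is within a small multiple of $\sigma^2L$ of an affine function, $f$ is close to a rational function of degree $O(L)$. A bounded convex function needs only $O((\sigma^2L)^{-K/2})$ such regions. They are anisotropic and depend on the problem, which is why they must be found adaptively from $Z$.

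### 1.3 Notation

Constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $K$ unless stated otherwise. Throughout, $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(K)$ is decreased when necessary. We write $\|\cdot\|$ for the supremum norm on $U$, $|M|$ for the volume of a set, and $x_+=\max\{x,0\}$.

The space of real polynomials of coordinatewise degree at most $k$ is $\mathbb Q_k$. The Clenshaw–Curtis grid is $\Gamma_k=\{\cos(j\pi/k):0\le j\le k\}^K$. Its Lebesgue constant satisfies $\lambda_k\le(1+\log(k+1))^K$. If $F$ is real on $U$ and holomorphic on the closed Bernstein polyellipse $\mathcal E_\rho$ with $\rho\ge2$, then [10, Section 2]
$$
\min_{q\in\mathbb Q_k}\|F-q\|\le C\rho^{-k}\max_{\mathcal E_\rho}|F|. \tag{1.3}
$$

DNNs are feed-forward ReLU networks without skip connections, as in [10, Section 3.1]. Biases count as weights, and the *size* is the number of nonzero weights. A *$b$-bit weight* is an element of $2^{-b}\mathbb Z\cap[-2^b,2^b]$.

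### 1.4 Outline

Section 2 treats local rational approximation, and Section 3 the adaptive covering. The algorithm and the DNN are constructed in Section 4. Section 5 proves that the size is optimal. Section 6 determines the optimal numbers of samples.

## 2 Rational Approximation of Data-to-QoI Maps

### 2.1 The Convex Potential

For $z\in\mathbb C^K$ let
$$
D(z)=\int e^{\beta(z\cdot\mathcal G-|\mathcal G|^2/2)}\,d\pi_0,\qquad A(z)=\int\phi\,e^{\beta(z\cdot\mathcal G-|\mathcal G|^2/2)}\,d\pi_0 .
$$
The integrands are bounded by $e^{\beta|\operatorname{Re}z|^2/2}$, so $A$ and $D$ are entire. On $\mathbb R^K$ we have $f=A/D$. Define
$$
\psi(\delta)=\beta^{-1}\log D(\delta)=\beta^{-1}\log Z(\delta)+|\delta|^2/2,\qquad R=14K.
$$

**Lemma 2.1** *The function $\psi$ is smooth and convex, and*
$$
|A(z)|,\ |D(z)|\le e^{\beta\psi(\operatorname{Re}z)}\le e^{\beta|\operatorname{Re}z|^2/2}. \tag{2.1}
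$$
*On $4U$ we have $-6K\le\psi\le8K$, and on $3U$ we have $|\partial_i\psi|\le R$. The map $f$ is holomorphic and bounded by $C$ on the polydisc of radius $c/\beta$ around any point of $U$. In particular, it is $C\beta$-Lipschitz on $U$.*

*Proof* Convexity follows from Hölder's inequality, and (2.1) is immediate. By (1.1), $\psi(\delta)\ge-|\delta|_1-K/2-\log2$. This gives the bounds on $4U$, and convexity gives the bound on $\partial_i\psi$.

For $\delta\in U$ and complex $u$ with $|u|_\infty\le1/\beta$, it follows that $|A(\delta+u)|,|D(\delta+u)|\le e^{KR}D(\delta)$. By the Schwarz lemma, $|D(\delta+u)|\ge D(\delta)/2$ for $|u|_\infty\le c/\beta$. Cauchy's estimate gives the Lipschitz bound. □

### 2.2 Rational Approximation Based on Approximate Function Values

The next lemma recovers a quotient from inexact values of the quotient alone. It uses only linear algebra, and the result has no poles in $U$.

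**Lemma 2.2** *Let $F:U\to\mathbb R$, $\zeta>0$, $k\ge1$ and $N=(2k+1)^K$. Suppose that there exist $a_0,z_0\in\mathbb Q_k$ with $1\le z_0\le\Theta$ and $|a_0-Fz_0|\le\zeta$ on $U$. Let $|\breve F-F|\le\zeta$ on $\Gamma_{2k}$. Let $(a_i,z_i)_{i\ge1}$ be an orthonormal basis of $\mathbb Q_k\times\mathbb Q_k$ for the positive definite form*
$$
\mathcal Q(a,z)=\sum_{y\in\Gamma_{2k}}\Big(z(y)^2+\zeta^{-2}\big(a(y)-\breve F(y)z(y)\big)^2\Big).
$$
*Then $P=\sum_{i\ge1} a_iz_i$ and $Q=\sum_{i\ge1} z_i^2$ belong to $\mathbb Q_{2k}$ and satisfy, on $U$,*
$$
(5N\Theta^2)^{-1}\le Q\le\lambda_{2k}^2,\qquad |F-P/Q|\le9\lambda_{2k}\sqrt N\,\Theta^2\zeta .
$$

*Proof* Let $\mathcal Q(a,z)\le1$. On the grid, $|z|\le1$ and $|a-Fz|\le2\zeta$. Hence the polynomial
$$
az_0-a_0z=(a-Fz)z_0-(a_0-Fz_0)z\in\mathbb Q_{2k}
$$
is bounded by $3\Theta\zeta$ on the grid, and by $3\lambda_{2k}\Theta\zeta$ on $U$. Also $\|z\|\le\lambda_{2k}$. The same identity now gives $\|a-Fz\|\le4\lambda_{2k}\Theta\zeta$.

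The squared norm of a linear functional is the sum of its squared values on an orthonormal basis. Therefore, at every point of $U$,
$$
Q\le\lambda_{2k}^2,\qquad \sum_{i\ge1}(a_i-Fz_i)^2\le(4\lambda_{2k}\Theta\zeta)^2,\qquad Q\ge\frac{z_0^2}{\mathcal Q(a_0,z_0)}\ge\frac1{5N\Theta^2}.
$$
Apply the Cauchy–Schwarz inequality to $P-FQ=\sum_{i\ge1}(a_i-Fz_i)z_i$. □

**Proposition 2.3** *Assume one of the following.*

*(i) $T$ is an invertible affine map of $\mathbb R^K$, there is an affine function $\ell$ with $0\le\beta\psi-\ell\le L/4$ on $T(4U)$, and $k=\lceil4L\rceil$.*

*(ii) $L\ge4R\beta$, $T=\mathrm{id}$, and $k=\lceil(K+6)L/\log(L/\beta)\rceil$.*

*From values of $f$ on $T(\Gamma_{2k})$ with errors at most $\varepsilon^2$, one can compute $P,Q\in\mathbb Q_{2k}$, with Chebyšev coefficients of $CL$ bits each, such that $\|f\circ T-P/Q\|\le\varepsilon/2$.*

*Proof* In case (ii), the constant $\ell=\beta\min_{4U}\psi\ge-L/4$ also satisfies $0\le\beta\psi-\ell\le L/4$ on $4U$. In both cases put $A_T=2(Ae^{-\ell})\circ T$ and $D_T=2(De^{-\ell})\circ T$. Then $2\le D_T\le2\varepsilon^{-1/4}$ on $U$.

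In case (i), both functions are bounded by $2\varepsilon^{-1/4}$ on $\mathcal E_2$, by (2.1). In case (ii), they are bounded by $2e^{L/4+KL/2}$ on $\mathcal E_\rho$ with $\rho=\sqrt{L/\beta}$. Either way, (1.3) provides $a_0,z_0\in\mathbb Q_k$ within $\varepsilon^2/2$ of $A_T$ and $D_T$ on $U$.

Apply Lemma 2.2 with $F=f\circ T$, $\zeta=\varepsilon^2$ and $\Theta=3\varepsilon^{-1/4}$. Since $k\le CL$, the error is at most $CL^C\varepsilon^{3/2}\le\varepsilon/4$. Moreover $\varepsilon\le Q\le1/\varepsilon$ and $|P|\le2Q$. The Chebyšev coefficients are thus at most $C/\varepsilon$. Rounding them to accuracy $\varepsilon^3$ changes $P/Q$ by at most $CL^K\varepsilon^2\le\varepsilon/4$. □

## 3 Adaptive Covering of the Data Space

In this section $g:4U\to[0,1]$ is smooth and convex. An invertible affine map $T$ is an *$\eta$-cell* for $g$ if $T(4U)\subset4U$ and $0\le g-\ell\le\eta$ on $T(4U)$ for some affine $\ell$.

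### 3.1 Macbeath Regions

For $x\in2U$ and $0<\eta\le1$ define
$$
S_x(u)=g(x+u)+g(x-u)-2g(x),\qquad M_\eta(x)=\{u\in U:S_x(u)\le\eta\}.
$$
The function $S_x$ is even and convex, and vanishes at $0$. So $M_\eta(x)$ is a symmetric convex body, and $\frac12M_\eta(x)\subset M_{\eta/2}(x)\subset M_\eta(x)$. Let $g_x$ be $g$ minus its tangent at $x$. Since $g_x\ge0$ and $S_x(u)=g_x(x+u)+g_x(x-u)$,
$$
0\le g_x\le\eta\quad\text{on }x+M_\eta(x). \tag{3.1}
$$

**Lemma 3.1** *Write $M=M_\eta$.*

*(i) If $x,y\in2U$ and $y\in x+\frac18M(x)$, then $\frac14M(x)\subset M(y)\subset4M(x)$.*

*(ii) $\int_{2U}|M(x)|^{-1}dx\le C\eta^{-K/2}$.*

*Proof* (i) First assume only $y\in x+\frac12M(x)$. For $u\in\frac12M(x)$, (3.1) gives $S_y(u)\le2\eta$. Hence $\frac14M(x)\subset M(y)$. If $y\in x+\frac18M(x)$, this implies $x\in y+\frac12M(y)$, and we may exchange $x$ and $y$.

(ii) Let $g^*(p)=\max_{y\in3U}(p\cdot y-g(y))$. For $x\in2U$ put
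$$
\gamma(x,p)=g(x)+g^*(p)-x\cdot p\ge0,\qquad \mathcal P(x)=\{p:\gamma(x,p)\le\eta\}.
$$
The set $\mathcal P(x)$ is the $\eta$-subdifferential of $g|_{3U}$. By [20, Section 23], the support function of $\mathcal P(x)-\nabla g(x)$ is
$$
h(u)=\inf\{(g_x(x+su)+\eta)/s:\ s>0,\ x+su\in3U\}\ge0.
$$
Let $u\in\partial M(x)$. If $|u|_\infty=1$, then $s\le5$ in the infimum, so $h(u)\ge\eta/5$. Otherwise $S_x(u)=\eta$, and after a change of sign $g_x(x+u)\ge\eta/2$. Then $g_x(x+su)\ge s\eta/2$ for $s\ge1$, so $h(u)\ge\eta/2$.

Thus $h(u)+h(-u)\ge\eta/5$ on $\partial M(x)$. This means that $\mathcal P(x)-\mathcal P(x)\supset\frac\eta5M(x)^\circ$, where $M^\circ$ denotes the polar body. The Rogers–Shephard inequality $|\mathcal P-\mathcal P|\le4^K|\mathcal P|$ and Mahler's bound $|M||M^\circ|\ge c$ (see [21]) give
$$
|\mathcal P(x)|\ge c\,\eta^K|M(x)|^{-1}. \tag{3.2}
$$

To integrate this, we use Minty's coordinate $z=x+p$ [17]. Testing $g^*$ with $y=x\pm e_i$ shows that $\mathcal P(x)\subset2U$, so $z\in4U$. For fixed $z$, the nonnegative function
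$$
x\mapsto\gamma(x,z-x)=g(x)+g^*(z-x)-x\cdot z+|x|^2
$$
is the sum of a convex function and $|x|^2$. If it is at most $\eta$ at $x$ and $x'$, then at their midpoint it is at most $\eta-|x-x'|^2/4$. Hence $|x-x'|\le2\sqrt\eta$. By Fubini's theorem, $\int_{2U}|\mathcal P(x)|\,dx\le8^K(2\sqrt\eta)^K$. Combine this with (3.2). □

### 3.2 Construction of the Covering

**Proposition 3.2** *Let $\eta=2^{-j}$ with $j\in\mathbb N_0$. A deterministic algorithm finds at most $C\eta^{-K/2}$ $\eta$-cells $T$ for $g$ such that the sets $T(U)$ cover $U$. It uses at most $C\eta^{-K/2}$ values of $g$, each with error at most $\eta/16$, and is unaffected by adding an affine function to $g$. The cells have rational coefficients, and the whole family is described by a string of $C\eta^{-K/2}$ bits. Construction and decoding take time polynomial in $\eta^{-K/2}$.*

*Proof* Put $\kappa=8K$ and $\tau=1/(512\kappa)$, and write $M^i=M_{2^{-i}}$. For the levels $i=0,\dots,j$ we construct pairs $(x,B)$, consisting of a centre $x\in\frac32U$ and a matrix $B$, such that
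$$
BU\subset M^i(x)\subset\kappa BU,\qquad U\subset\bigcup_{(x,B)}\big(x+\tfrac18BU\big). \tag{3.3}
$$
By (3.1), the maps $T(y)=x+\frac14By$ of level $j$ are then the required cells. At level $0$ take $B=I/2$ and $x\in U\cap\frac1{16}\mathbb Z^K$. Steps 1 and 2 pass from level $i-1$ to level $i$, and Step 3 bounds the cost.

**Step 1.** The *candidates* of a pair $(x,B)$ of level $i-1$ are the points
$$
y\in(x+\tau B\mathbb Z^K)\cap(x+\tfrac18BU)\cap\tfrac32U .
$$
By (3.3), the sets $y+\tau BU$ cover $U$. By Lemma 3.1(i),
$$
\tfrac18BU\subset M^i(y)\subset4\kappa BU. \tag{3.4}
$$

A matrix for a candidate $y$ is found from $C$ values of $g$ as follows. Write $M=M^i(y)$. Evaluate $S_y(u)$ for all $u\in\tau B\mathbb Z^K\cap4\kappa BU\cap U$, and say that $u$ *passes* if the computed value is at most $\frac342^{-i}$. The error is at most $\frac142^{-i}$. Hence passing vectors lie in $M$, and all lattice vectors in $\frac12M$ pass. These include the columns of $\tau B$.

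Let $V$ be a matrix of $K$ passing vectors with maximal $|\det V|$. By Cramer's rule, all passing vectors lie in $VU$. By (3.4), every point of $\frac14M$ differs from a lattice vector by an element of $4\tau M\subset\frac18M$, and that lattice vector passes. So $\frac14M\subset VU+\frac18M$. Comparing support functions gives $M\subset8VU$. Convexity and symmetry give $K^{-1}VU\subset M$. Thus $B'=V/K$ satisfies $B'U\subset M\subset\kappa B'U$.

**Step 2.** Go through all candidates. Discard $y$ if it lies in $x'+\frac1{16}B'U$ for a pair $(x',B')$ already accepted at level $i$. Otherwise accept it, with the matrix from Step 1.

In the end every candidate $y$ lies in such a set. By (3.4) and Lemma 3.1(i),
$$
\tau BU\subset8\tau M^i(y)\subset32\tau M^i(x')\subset32\tau\kappa B'U=\tfrac1{16}B'U.
$$
Hence $y+\tau BU\subset x'+\frac18B'U$, which proves (3.3).

**Step 3.** For the centres accepted at level $i\ge1$, the sets $x+\tau M^i(x)\subset2U$ are disjoint. Indeed, suppose that $w$ lies in those of $x$ and $x'$, where $(x,B)$ was accepted first. Then $M^i(x')\subset4M^i(w)\subset16M^i(x)$. So $x'-x\in17\tau\kappa BU\subset\frac1{16}BU$, and $x'$ would have been discarded.

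By Lemma 3.1(i), each of these sets contributes at least $(\tau/4)^K$ to the integral in Lemma 3.1(ii). Level $i$ therefore has at most $C2^{iK/2}$ pairs, and all levels together have at most $C\eta^{-K/2}$.

Each pair $(x,B)$ has at most $C$ candidates. An accepted candidate has the form $(x+\tau Bv,\ \tau K^{-1}BE)$, where $v$ and $E$ have integer entries bounded by $C$. Listing these integers, level by level, takes $C$ bits per pair. □

## 4 Constructive Deep Neural Network Approximation

### 4.1 The Algorithm

We apply Section 3 to $g=(\psi-\min_{4U}\psi)/R$. If $T$ is an $\eta'$-cell for $g$, with affine function $\ell$, then $(g-\ell)\circ T/\eta'$ is again a convex map from $4U$ to $[0,1]$. If $T'$ is an $\eta$-cell for this function, then $T\circ T'$ is an $\eta\eta'$-cell for $g$. So Proposition 3.2 can be iterated, without knowing $\ell$.

We iterate it $r$ times, which will let the DNN locate a cell cheaply. The integer $r=r(K)$ is fixed in the proof of Theorem 4.4. Until then, $\varepsilon_0$ and multiplicative constants may depend on $r$.

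**Algorithm 4.1** *Input:* $\sigma$, $\varepsilon$, a routine for $f$ with error at most $\varepsilon^2$, and a routine for $\log Z$ with error at most $1$.

1. Set $\vartheta=L/(4R\beta)$ and start a tree with root $\mathrm{id}$. If $\vartheta\ge1$, go to line 4.
2. Let $\eta=2^{-j}$, where $j$ is the least integer with $\eta^r\le\vartheta$.
3. For $i=0,\dots,r-1$ and each node $T$ of depth $i$, apply Proposition 3.2 to $\eta^{-i}g\circ T$. For each resulting cell $T'$, give $T$ the child $T\circ T'$.
4. For each leaf $T$, compute $P_T$ and $Q_T$ by Proposition 2.3.

**Proposition 4.2** *For every admissible problem, Algorithm 4.1 uses at most $Cn^K$ values of $f$ and at most $C(\beta/L)^{K/2}\le Cn^K$ values of $\log Z$. The sets $T(U)$ of the leaves cover $U$, and $\|f\circ T-P_T/Q_T\|\le\varepsilon/2$ for every leaf.*

*Proof* If $\vartheta\ge1$, use Proposition 2.3(ii), where $k\asymp n$.

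Otherwise $2^{-r}\vartheta<\eta^r\le\vartheta$. Up to an additive constant, $g$ is available with error $1/(R\beta)=4\vartheta/L\le\eta^r/16$. This suffices for line 3. Each node has at most $J=\lceil C\eta^{-K/2}\rceil$ children, and
$$
J^r\le C(\beta/L)^{K/2}. \tag{4.1}
$$
The leaves are $\vartheta$-cells for $g$, so Proposition 2.3(i) applies to them. Line 3 uses $CJ^r$ values of $\log Z$, and line 4 uses $CJ^rL^K\le Cn^K$ values of $f$. □

As a by-product, every prior can be compressed for all data at once.

**Corollary 4.3** *For every admissible problem there is a prior with at most $Cn^K$ atoms whose data-to-QoI map $f'$, for the same $\mathcal G$ and $\phi$, satisfies $\|f-f'\|\le\varepsilon$.*

*Proof* Run the algorithm with exact values. By Richter's theorem [19], the integrals of $N$ integrable functions are reproduced by a positive measure with at most $N$ atoms. Apply this to $1$, to the indicator of $\{\mathcal G\in U\}$, and to the integrands of $A$ and $D$ at all queried points. The new problem is admissible and gives the same answers, hence the same output. □

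### 4.2 ReLU DNN Emulation

**Theorem 4.4** *There is an integer $d=d(K)\ge K$ with the following property. Let $b\ge2\log_2H$ be an integer. For every admissible problem, the output of Algorithm 4.1 can be converted into a ReLU DNN $\Phi$ with $b$-bit weights such that*
$$
\|f-\Phi\|\le\varepsilon,\qquad \operatorname{size}(\Phi)\le C\big(\sqrt H+H/b+L^d\big).
$$
*The whole construction takes a number of arithmetic operations polynomial in $H$.*

*Proof* We first describe the evaluation at dyadic points by circuits and tables. We then emulate these, pass to real inputs, and add up the sizes. If $\vartheta\ge1$, put $J=1$.

**Step 1.** Store the tree in at most $r+1$ tables, one for each depth, addressed by the path from the root. An inner node stores the $CJ$ bits from Proposition 3.2. A leaf stores the $Ck^KL$ bits of $P_T$ and $Q_T$. By (4.1) and the choice of $k$, each table has at most $CH$ bits.

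Let $\xi\in U$ have $O(L+\log\beta)$ binary digits. Starting at the root, fetch the word of the current node, decode its children, and pass to the first child $T$ with $\xi\in T(U)$. At the leaf, evaluate $P_T/Q_T$ at $T^{-1}\xi$ in rational arithmetic and round. This gives $f(\xi)$ within $3\varepsilon/4$.

Between two lookups, the computation takes time polynomial in $J+L+\log\beta$, with an exponent independent of $r$. It is therefore done by a Boolean circuit of polynomial size. A DNN emulates the gates exactly by $1-x$ and $(x+y-1)_+$, and copies all earlier values from layer to layer.

**Step 2.** Put $\bar b=\min\{b-2,\lceil\sqrt H\rceil\}$. Store each table as $CH/\bar b$ integers of $\bar b$ bits. Words longer than $\bar b$ are split into several integers, which are fetched in parallel. Shorter words are grouped, as many as fit into one integer.

The map from an index to the stored integer is realized by piecewise linear interpolation. This takes one hidden layer and $CH/\bar b$ weights in total. The weights are integers of modulus at most $\max\{2^{\bar b+1},CH\}\le2^b$.

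If words were grouped, the fetched integer $x_0$ must be shifted left by an offset $o$ supplied by the circuit. The recursion
$$
x_{t+1}=2x_t-2^{\bar b}\big((x_t-2^{\bar b-1}+1)_+-(x_t-2^{\bar b-1})_+\big)
$$
deletes the leading bit and shifts by one place, and
$$
x_o=\sum_{t=0}^{\bar b-1}\big(x_t-2^{\bar b}|t-o|\big)_+ .
$$
This is a network of bounded width and depth $O(\bar b)$. The bits of the required word are then read off by the same recursion.

During a lookup, the state of the circuit is packed into one integer, so that carrying it costs $O(\bar b)$ weights. Packing, unpacking and reading off a word have cost polynomial in the number of bits involved. There, large and small powers of two are produced by chains of weights $2$ and $\frac12$.

**Step 3.** Let $h$ be a power of two with $h\asymp\varepsilon/\beta$, so small that $f$ varies by at most $\varepsilon/4$ between points of $U$ at $\ell^\infty$-distance at most $h$ (Lemma 2.1). Let $J_0$ be the least power of two above $2K$.

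For $s=0,\dots,2K$, extract the binary digits of the numbers $\delta_i+1+sh/J_0$ down to the place $h$. Replace each threshold in this extraction by a linear ramp of width $h/(4J_0)$. The digits are exact unless the number is within $h/(4J_0)$ of $h\mathbb Z$. For each coordinate, this happens for at most one $s$.

So at least $K+1$ values of $s$ yield a dyadic point within $h$ of $\delta$. The circuit projects it to $U$. Run Steps 1 and 2 for all $s$ in parallel and take the median of the results, which needs $C$ weights. A majority of the results is within $\varepsilon$ of $f(\delta)$, hence so is the median.

**Step 4.** For some $d\ge K$ independent of $r$, the total size is at most
$$
C\big(H/\bar b+\bar b+(J+L+\log\beta)^d\big).
$$
Choose $r=2d$. Then $J^d\le C\sqrt H$ by (4.1). Also $(\log\beta)^d\le C\sqrt H$, because $H\ge\beta^{K/2}$. This gives the size bound. All steps of the construction are explicit and of polynomial cost. □

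## 5 Optimality of the DNN Size

The lower bound already holds for the identity forward map and the uniform prior.

**Lemma 5.1** *Let $L\le\beta$, $\mathcal G=\mathrm{id}$, and let $\pi_0$ be uniform on $U$. Let $V$ be the space of real $1$-periodic trigonometric polynomials of coordinatewise degree at most $k=\lfloor\sqrt{\beta L/(32\pi^2K)}\rfloor$. There is a linear map $p\mapsto\phi_p$ on $V$ such that $\|p\|\le1$ implies $|\phi_p|\le1$ and, for the corresponding data-to-QoI map $f_p$,*
$$
|f_p-\varepsilon^{1/16}p|\le4K\varepsilon^{1/8}\quad\text{on }\tfrac12U .
$$

*Proof* Put $\phi_p=\varepsilon^{1/16}e^{-\Delta/(2\beta)}p$. By Bernstein's inequality, the Laplacian has norm at most $4\pi^2Kk^2$ on $V$. Hence $|\phi_p|\le1$ on $\mathbb R^K$.

The mean of $\phi_p$ under $N(\delta,\sigma^2I)$ is $\varepsilon^{1/16}p(\delta)$. The posterior is this Gaussian conditioned on $U$. For $\delta\in\frac12U$, the complement of $U$ has probability at most $2Ke^{-\beta/8}\le2K\varepsilon^{1/8}$. Conditioning changes the mean by at most twice this number. □

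**Theorem 5.2** *Let $L\le\beta$. Suppose that for every admissible problem some ReLU DNN of size at most $W$ satisfies $\|f-\Phi\|\le\varepsilon$. Then $W\ge c\sqrt H$. If these DNNs have $b$-bit weights with $b\ge\log_2H$, then also $W\ge cH/b$. In particular, Theorem 4.4 is optimal up to a constant whenever $L\le\sigma^{-K/(2d)}$.*

*Proof* Take the $N=(k+1)^K\asymp n^K$ points of a grid with spacing $1/(k+1)$ in $\frac12U$. Arbitrary values in $[-1,1]$ at these points are attained by some $p\in V$ with $\|p\|\le1$. Indeed, the translates of $\prod_i\big(\frac{\sin\pi(k+1)x_i}{(k+1)\sin\pi x_i}\big)^2$ form a nonnegative, interpolating partition of unity.

Choose the values among $1/q,2/q,\dots,1$, where $q=\lceil\varepsilon^{-1/32}\rceil$. Since $\varepsilon^{1/16}/q>10K\varepsilon^{1/8}$, Lemma 5.1 shows that they are determined by comparing $\Phi$ at the $N$ points with $q$ fixed thresholds. The DNNs of size at most $W$ therefore produce at least $q^N\ge e^{cH}$ patterns of comparisons.

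Delete all hidden neurons without a nonzero incoming weight or bias. At most $W$ neurons remain, and there are at most $2^{CW\log(2W)}$ possible graphs. With $b$-bit weights we obtain $cH\le W(b+\log(2W))$. Either $W\ge H$, or $\log(2W)\le Cb$. In both cases $W\ge cH/b$.

For real weights we count as in [7]. Fix a graph. For a fixed input and activation pattern, every preactivation is a polynomial of degree at most $W$ in the weights. All comparisons are thus determined by the signs of $M=Nq(W+1)2^W$ such polynomials in $W$ variables. By Warren's bound (see [7]), these have at most $(8eM)^W$ sign vectors. Hence
$$
cH\le W\big(W+\log(Nq)\big).
$$
As $N\ge cL$ and $H\asymp NL$, we have $\log(Nq)\le C\sqrt H$. It follows that $W\ge c\sqrt H$.

Finally, $L\le\sigma^{-K/(2d)}$ implies $L\le\beta$ and $L^d\le\sqrt H$. □

## 6 Optimal Numbers of Posterior Computations

We consider deterministic methods that use exact values at points of $\mathbb R^K$ and have uniform error at most $\varepsilon$ on $U$ for every admissible problem. The least number of points is denoted by

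- $N_{\rm lin}$ for methods of the form $\sum_if(\delta_i)h_i$, with fixed points $\delta_i$ and fixed functions $h_i$;
- $N_f$ for arbitrary methods that evaluate $f$ at adaptively chosen points;
- $N^{\rm non}_{f,Z}$ for arbitrary methods that evaluate $f$ and $Z$ at fixed points;
- $N_{f,Z}$ for arbitrary methods that evaluate $f$ and $Z$ at adaptively chosen points.

**Theorem 6.1** *For all $0<\sigma\le1$ and $0<\varepsilon\le\varepsilon_0$,*
$$
N_{f,Z}\asymp n^K,\qquad N_f\asymp N^{\rm non}_{f,Z}\asymp m^K,\qquad N_{\rm lin}\asymp(\beta L)^K.
$$

The three assertions are proved in the next three subsections. For the nonlinear lower bounds we exhibit two problems with QoIs $\pm\phi$ which give the same answers and satisfy $\|f\|>\varepsilon$. No method is correct for both. The choice $\phi=1$ shows that at least one point is always needed, so we may assume $k\ge1$ below.

### 6.1 Adaptive Methods Using the Evidence

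The upper bound is Proposition 4.2. For the lower bound, fix $\pi_0$ and $\mathcal G=\mathrm{id}$. Then $Z$ is fixed and $f$ is linear in $\phi$. Let $\Gamma$ be the set of points queried for $\phi=0$.

Let $L\le\beta$, and take the setting of Lemma 5.1. If $\#\Gamma<\dim V$, there is $p\in V$ with $\|p\|=1$ and $f_p=0$ on $\Gamma$. Then $\|f_p\|\ge\varepsilon^{1/16}-4K\varepsilon^{1/8}>\varepsilon$. So $N_{f,Z}\ge(2k+1)^K\ge cn^K$.

Let $L>\beta$ and $k=\lfloor cn\rfloor\le L$. Give the points $\alpha/k$, $\alpha\in\{0,\dots,k\}^K$, prior masses proportional to $e^{\beta|\alpha/k|^2/2}$. With $z_i=e^{\beta\delta_i/k}$ we have
$$
f(\delta)=\sum_\alpha\phi(\alpha/k)z^\alpha\Big/\sum_\alpha z^\alpha.
$$
If $\#\Gamma<(k+1)^K$, choose $\phi$ with $\max_\alpha|\phi(\alpha/k)|=1$ and $f=0$ on $\Gamma$.

For $\delta\in[-1,0]^K$, the denominator is at most $2^{Kk}$, and each $z_i$ ranges over a subinterval of $[0,1]$ of length at least $\beta/(\beta+k)$. By the Bernstein–Walsh inequality, the numerator grows by at most the factor $(9(1+k/\beta))^{Kk}$ from this box to the unit polydisc. There its maximum is at least $1$, by Cauchy's estimate. Hence $\|f\|\ge(18(1+k/\beta))^{-Kk}>\varepsilon$ for small $c$. So again $N_{f,Z}\ge cn^K$. □

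### 6.2 Methods Without Evidence or Without Adaptivity

**Lower bound.** Let $\Gamma$ be the set of fixed points of a nonadaptive method, or the set queried by a method without evidence when all answers are zero. Suppose that $\#\Gamma<(k+1)^K$, where $k=\lfloor cm\rfloor$. We choose a polynomial vanishing on $\Gamma$ and turn it into a prior and a QoI.

**Step 1.** Take $0\ne q_0\in\mathbb Q_k$ vanishing on $\Gamma$. Put $q(\delta)=q_0(\delta)\prod_i(1-\delta_i^2)^k\in\mathbb Q_{3k}$, and normalize so that $\|q\|=q(\delta^0)=1$ for some $\delta^0\in U$.

A univariate polynomial of degree $k$ grows by at most $4^k$ from $[-\frac12,\frac12]$ to $[-1,1]$. Applied to $q_0$ on the coordinate lines through $\delta^0$, this gives $1-(\delta^0_i)^2\ge3/16$. So $\delta^0$ stays away from the boundary, and the Bernstein–Walsh inequality yields $|q(\delta^0+u)|\le e^{Ck|u|_1}$ for $u\in\mathbb C^K$. By Cauchy's estimate, the Taylor coefficients at $\delta^0$ satisfy
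$$
|q_\alpha|\le\prod_{i:\,\alpha_i>0}(Ck/\alpha_i)^{\alpha_i}. \tag{6.1}
$$

**Step 2.** We use the classical cut-off of [12, Theorem 1.3.5]. Put
$$
l=\frac L{4K},\qquad \chi=\sum_{j=1}^{3k+2}\frac1{j+l}\le\log\Big(1+\frac{20Kk}L\Big),\qquad a_j=\frac1{\chi(j+l)}.
$$
Let $w$ be the convolution of the uniform probability densities on $[-a_j,a_j]$, $1\le j\le3k+2$. It is of class $C^{3k}$ and supported in $[-1,1]$. Differentiating each of the first $j$ factors once gives $\|w^{(j)}\|_{L^1}\le(\chi(j+l))^j$. Define
$$
v=\sum_\alpha q_\alpha(-\beta)^{-|\alpha|}\partial^\alpha w^{\otimes K}.
$$
Integration by parts gives
$$
\int e^{\beta(\delta-\delta^0)\cdot x}v(x)\,dx=q(\delta)\int e^{\beta(\delta-\delta^0)\cdot x}w^{\otimes K}(x)\,dx. \tag{6.2}
$$
By (6.1) and $(1+l/j)^j\le e^l$,
$$
\|v\|_{L^1}\le\Big(e^l\sum_{j=0}^{3k}(Ck\chi/\beta)^j\Big)^K.
$$

Let $c$ be small. If $L\le\beta$, then $\chi\le1+\log(\beta/L)$ and $Ck\chi/\beta\le\frac12$, so the sum is at most $2$. If $L>\beta$, then $\chi\le1$ and $Ck\chi/\beta\le L/(2\beta)$, so the sum is at most $2(L/\beta)^{3k}\le2e^{6cL}$. In both cases $\|v\|_{L^1}\le\varepsilon^{-1/2}$.

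**Step 3.** Let $\mathcal G=\mathrm{id}$ and $\phi=v/(1+|v|)$. Let $\pi_0$ have a density on $U$ proportional to $(1+|v(x)|)e^{\beta|x-\delta^0|^2/2}$. The posterior density is proportional to $(1+|v(x)|)e^{\beta(\delta-\delta^0)\cdot x}$. By (6.2), $f$ vanishes on $\Gamma$, while
$$
f(\delta^0)=(2^K+\|v\|_{L^1})^{-1}>\varepsilon .
$$
The problems with QoIs $\pm\phi$ also have the same evidence. Hence $N_f$ and $N^{\rm non}_{f,Z}$ are at least $(k+1)^K\ge cm^K$. □

**Upper bound.** We give a nonadaptive method that uses only $f$. If $L\ge4R\beta$, Algorithm 4.1 is such a method, and $n\asymp m$. If $\beta/400<L<4R\beta$, run it with the accuracy $e^{-4R\beta}<\varepsilon$. It then uses $C\beta^K\asymp m^K$ points.

Let $L\le\beta/400$. Put
$$
h=\frac{\log(\beta/L)}{24R+12},\qquad\Gamma=2U\cap\frac h\beta\mathbb Z^K,
$$
so that $\#\Gamma\le Cm^K$. The method returns the map $f'=A'/D'$ of any admissible problem that agrees with $f$ on $\Gamma$. Fix $\delta\in U$ and consider
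$$
F(u)=\frac{(AD'-A'D)(\delta+u/\beta)}{2D(\delta)D'(\delta)}.
$$
By Lemma 2.1, $|F(u)|\le e^{2R|\operatorname{Re}u|_1}$ whenever $|\operatorname{Re}u|_\infty\le\beta$. Moreover, $F$ vanishes on a product $S_1\times\dots\times S_K$, where each $S_i$ is the part in $[L,\beta/2]$ of a translate of $h\mathbb Z$. Each $S=S_i$ satisfies
$$
\sum_{s\in S}\frac1s\ge\frac1h\log\frac{\beta}{2(L+h)}\ge\frac{\log(\beta/L)}{2h}=12R+6.
$$

We now use a Blaschke product, as in Müntz–Jackson theory [18]. Let $\mathcal B$ be the space of entire functions $\varphi$ of one variable for which $\|\varphi\|_{\mathcal B}=\sup|\varphi(u)|e^{-2R|\operatorname{Re}u|}$ is finite, the supremum being taken over the strip $-L\le\operatorname{Re}u\le\beta$. With $\omega=\pi/(2\beta+2L)$, the function
$$
b_s(u)=\frac{\sin\omega(u-s)}{\sin\omega(u+s+2L)}
$$
is holomorphic in the strip and vanishes there only at $s$. Its modulus equals one on the boundary and tends to one at infinity. Since $x\cot x\ge\frac12$ on $(0,\pi/3]$,
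$$
\log|b_s(0)|=-\int_s^{s+2L}\omega\cot(\omega t)\,dt\le-\frac L{3s}.
$$
If $\varphi\in\mathcal B$ vanishes on $S$, the maximum principle for the bounded function $\varphi(u)e^{-2Ru}/\prod_sb_s(u)$ gives
$$
|\varphi(0)|\le e^{4RL-(4R+2)L}\|\varphi\|_{\mathcal B}=\varepsilon^2\|\varphi\|_{\mathcal B}.
$$

Let $E$ denote evaluation at $0$. By the Hahn–Banach theorem, there is a linear combination $I_i$ of evaluations on $S_i$ such that $E-I_i$ has norm at most $\varepsilon^2$ on $\mathcal B$. We know that $(I_1\otimes\dots\otimes I_K)F=0$. Write $I_i=E-(E-I_i)$, expand, and estimate one variable at a time. This gives
$$
|f(\delta)-f'(\delta)|=2|F(0)|\le2\big((1+\varepsilon^2)^K-1\big)\le\varepsilon.\qquad\square
$$

### 6.3 Linear Methods

For the upper bound, divide $U$ into $C\beta^K$ cubes of side at most $c/\beta$. Interpolate on each with degree $\lceil4L\rceil$, and apply Lemma 2.1 and (1.3).

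For the lower bound, let $\varrho(t)=\prod_i(2+2\cosh t_i)^{-1}$ be the logistic density on $\mathbb R^K$. For every $a\in\mathbb R^K$, the map
$$
f_a(\delta)=\varrho(\beta\delta-a)
$$
belongs to an admissible problem. To see this, take $\mathcal G=\mathrm{id}$ on $\{-1,0,1\}^K$, masses proportional to $\prod_i(2-|x_i|)e^{\beta x_i^2/2-a_ix_i}$, and $\phi=2^{-K}\mathbb 1_{\{0\}}$.

Suppose that a linear method uses fewer than $(2k+1)^K$ points $\delta_i$. Choose a real $2\beta$-periodic trigonometric polynomial $q$ of coordinatewise degree at most $k$ which vanishes at all $\beta\delta_i$, with $\max|q|=q(t^0)=1$ and $t^0\in\beta U$. The function
$$
F(t)=q(t)\prod_i\frac{\sin^2(t_i-t_i^0)}{(t_i-t_i^0)^2}
$$
has $L^1$-norm at most $\pi^K$ and spectrum in $[-\omega,\omega]^K$, where $\omega=2+\pi k/\beta$.

The Fourier transform of $\varrho$ is $\prod_i\pi\xi_i/\sinh(\pi\xi_i)$. Hence $F=\varrho*w$ with $w=\prod_i\frac{\sin(\pi\partial_i)}{\pi\partial_i}F$. Bernstein's inequality in $L^1$, applied to the power series, gives $\|w\|_{L^1}\le(\pi e^{\pi\omega})^K$.

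Integrate the error of the method for $f_a$ at the point $t^0/\beta$ against $w(a)\,da$. As $F(\beta\delta_i)=0$ and $F(t^0)=1$, we obtain $1\le\varepsilon(\pi e^{\pi\omega})^K$. This forces $k\ge c\beta L$, and completes the proof of Theorem 6.1. □

**Remark 6.2** For $L\le\beta/400$, the upper bound in Section 6.2 uses exact values and is not constructive. If the values have errors up to $\varepsilon^2$, one can instead apply Proposition 2.3(i) on a uniform partition into cubes of side $cL/\beta$. This takes $C\sigma^{-2K}$ values.

For fixed $\varepsilon$ and such errors, this order is optimal without the evidence, even for randomized methods. Indeed, $f_a$ has maximum $4^{-K}>2\varepsilon$ and is at most $\varepsilon^2$ outside the cube $|\beta\delta-a|_\infty\le2L$, so the routine may answer zero there. There are $M\ge c(\beta/L)^K$ disjoint cubes of this kind with centres in $U$. A method with fewer than $M/3$ queries that receives only zeros visits one of them with probability less than $1/3$. It cannot succeed with probability $2/3$ both for that $f_a$ and for $f=0$.

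## 7 Conclusions

We determined the optimal number of posterior computations for uniform approximation of data-to-QoI maps, jointly in the noise level and the accuracy. For $\log(1/\varepsilon)\le\sigma^{-c}$ we also determined the optimal ReLU DNN size. No regularity of the prior or of the forward map was needed. The lower bounds matching our algorithm at small noise already hold for the identity map with a uniform prior. Thus, in the worst case over bounded QoIs, rough forward maps, multimodal posteriors and outlying data cost only a constant factor, provided that the evidence guides the sampling.

The results have limits. The constants grow quickly with $K$. The smallest DNNs are deep and have weights of about $\sqrt H$ bits, which Theorem 5.2 shows to be unavoidable. For fixed $\sigma$ and $\varepsilon\to0$, our sample bounds are sharp, but the term $L^d$ dominates the size bound and we do not claim that it is optimal.
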